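# Sharp rates of convergence of low-regret controls for space-time fractional Sturm–Liouville equations in a star graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the boundary control problem with missing initial datum studied by Mophou, Moutamal and Warma. The time order is $0<\gamma<1$, the space order is $1/2<\alpha<1$, the diffusion coefficients are Lipschitz, and at least one control is of Dirichlet type. We determine, up to constants, the worst-case distance between the low-regret control $u^\tau$ and the no-regret control. It is an explicit negative power of $\log(1/\tau)$ if $2\alpha+\gamma<2$, and of $\log\log(1/\tau)$ if $2\alpha+\gamma=2$. If $2\alpha+\gamma>2$ and $\gamma>2\alpha/(2\alpha+1)$, it is another explicit negative power of $\log(1/\tau)$. In these ranges the approximate multipliers of the optimality system are unbounded in $L^2$ for generic targets.

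**Keywords.** Low-regret control, no-regret control, rate of convergence, fractional Sturm–Liouville operator, star graph.

## 1. Introduction and problem setting

This paper deals with the cost
$$J(v,y^0)=\sum_{i=1}^N\int_0^T\!\!\int_0^{b_i}|y^i(v,y^0)-y_d^i|^2\,dx\,dt+\zeta\sum_{i=2}^N\int_0^T|v^i|^2\,dt,\qquad\zeta>0,$$
where the state $y=y(v,y^0)$ solves, on a star graph with edges $(0,b_i)$,
$$\begin{cases}
\mathcal D_t^\gamma y^i+\mathcal D^\alpha_{b_i^-}(\beta^i\mathbb D^\alpha_{0^+}y^i)+q^iy^i=f^i,&1\le i\le N,\\
I^{1-\alpha}_{0^+}y^1(\cdot,0)=\dots=I^{1-\alpha}_{0^+}y^N(\cdot,0),\quad\sum_i(\beta^i\mathbb D^\alpha_{0^+}y^i)(\cdot,0)=0,\\
I^{1-\alpha}_{0^+}y^1(\cdot,b_1)=0,\quad I^{1-\alpha}_{0^+}y^i(\cdot,b_i)=v^i,&2\le i\le m,\\
(\beta^i\mathbb D^\alpha_{0^+}y^i)(\cdot,b_i)=v^i,&m<i\le N,\\
y(0,\cdot)=y^0.
\end{cases}\tag{1.1}$$
The symbols $\mathcal D$, $\mathbb D$ and $I$ stand for Caputo derivatives, Riemann–Liouville derivatives and fractional integrals. The datum $y^0\in\mathbb L^2=\prod_iL^2(0,b_i)$ is unknown.

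Put $Zv=y(v,0)-y(0,0)$ and $\bar y=y_d-y(0,0)\in L^2(0,T;\mathbb L^2)$. Define $K$ by $(Kv,y^0)=(Zv,y(0,y^0)-y(0,0))$. The regret of $v$ is
$$J(v,y^0)-J(0,y^0)=\|Zv\|^2-2(Zv,\bar y)+\zeta\|v\|^2+2(Kv,y^0).$$
Following Lions [2], the *low-regret control* $u^\tau$ minimizes
$$J_\tau(v)=\|Zv\|^2-2(Zv,\bar y)+\zeta\|v\|^2+\tau^{-1}\|Kv\|^2$$
over $L^2(0,T)^{N-1}$. The *no-regret control* $u$ minimizes the same functional over $\mathcal U=\ker K$.

Mophou, Moutamal and Warma [1] reach $u$ as the limit of $u^\tau$ when $\tau\downarrow0$. We ask how small $\tau$ has to be. With $\theta=\frac{2\alpha-1}{4\alpha}$, set
$$\mathcal R(\tau)=\begin{cases}
\left(\log\frac1\tau\right)^{-\frac{\theta\gamma(2-2\alpha-\gamma)}{2(1-\gamma)}},&2\alpha+\gamma<2,\\[1mm]
\left(\log\log\frac1\tau\right)^{-\frac{\theta\gamma(2-\gamma)}{2(1-\gamma)}},&2\alpha+\gamma=2,\\[1mm]
\left(\log\frac1\tau\right)^{-\theta(2\alpha+\gamma-2)},&2\alpha+\gamma>2.
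\end{cases}\tag{1.2}$$
Theorem 5.1 shows that $\sup_{\|\bar y\|\le1}\|u^\tau-u\|$ lies between two constant multiples of $\mathcal R(\tau)$. It assumes $1/2<\alpha<1$, $0<\gamma<1$, $m\ge2$ and Lipschitz $\beta^i$. In the third case it also assumes
$$\gamma>\frac{2\alpha}{2\alpha+1},\tag{1.3}$$
which is automatic there if $\alpha\le1/\sqrt2$ or $\gamma\ge2/3$.

The convergence thus deteriorates as the line $2\alpha+\gamma=2$ is approached from either side. For $\alpha=\gamma=2/3$ the error has order $(\log\log\frac1\tau)^{-1/6}$.

Convergence of low-regret controls has been studied for many systems; see [3] and, for nonlocal diffusion, [4,5,6]. If the constraint $Kv=0$ has a Lagrange multiplier, the usual penalty argument gives an error $O(\sqrt\tau)$. The preprint [7], on wave equations, uses this constrained formulation and notes that the multiplier need not exist. We know of no earlier rate for (1.1). The spatial operator is studied in [8,9], and sharp spectral asymptotics for a constant coefficient problem on an interval are in [10].

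Our proofs adapt several known ideas. The approximation problem is modelled on Newman's Müntz–Jackson theorem [11] and Schwartz's theory of exponential sums [12]. Müntz theorems for Mittag-Leffler systems appear in [13]. We also use Pohozaev-type multipliers, as in [14,15], an accretivity argument in the spirit of Kato [16], and Blaschke–Potapov products [17].

Section 2 contains the analysis in the time variable. Sections 3 and 4 treat a single edge and the star graph. The rates are proved in Section 5, and Section 6 lists what remains open.

## 2. Preliminaries

**Assumption 2.1.** Throughout, $1/2<\alpha<1$, $0<\gamma<1$ and $2\le m\le N$. Each $\beta^i$ is Lipschitz, each $q^i$ is in $L^\infty$, and both have positive lower bounds.

We write
$$\sigma=\gamma\theta<\tfrac14,\qquad\nu=\frac1{2-\gamma},\qquad\Sigma=\{\lambda\ne0:|\arg\lambda|<\pi/(2\nu)\}.$$
The map $\lambda\mapsto\lambda^\nu$ sends $\Sigma$ onto the right half-plane. Unmarked norms are $L^2$ norms, and $\|v\|_s$ is the $H^s(\mathbb R)$ norm of the extension of $v$ by zero. Indicators of intervals are bounded multipliers of $H^{\pm\sigma}$. Constants $c,C>0$ may depend on $\alpha,\gamma,T,\zeta$, the graph and its coefficients. The sign $\asymp$ denotes two-sided bounds with such constants.

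For a finite set $\mathcal X\subset(0,\infty)$, let
$$d(\mathcal X)=\sum_{\mu\in\mathcal X}\mu^{-\nu},\qquad B_{\mathcal X}(s)=\prod_{\mu\in\mathcal X}\frac{\mu^\nu-s}{\mu^\nu+s}.$$
For $\operatorname{Re}s\ge0$,
$$|1-B_{\mathcal X}(s)|\le2\min\{1,d(\mathcal X)|s|\}\le2\big(d(\mathcal X)|s|\big)^{\theta/\nu}.\tag{2.1}$$

### 2.1. The time profiles

Let $E_\lambda(t)=E_{\gamma,1}(-\lambda t^\gamma)$ and $e_\lambda(t)=t^{\gamma-1}E_{\gamma,\gamma}(-\lambda t^\gamma)$. Define
$$\psi_\lambda(t)=\int_t^Te_\lambda(t'-t)E_\lambda(t')\,dt',\qquad F_v(\lambda)=\int_0^Tv(t)\psi_\lambda(t)\,dt.$$

We use the following classical facts [18,19]. Fix $\phi_0\in(\pi\gamma/2,\pi\gamma)$. As $|z|\to\infty$,
$$E_{\gamma,p}(z)=\mathbf 1_{\{|\arg z|\le\phi_0\}}\,\gamma^{-1}z^{(1-p)/\gamma}e^{z^{1/\gamma}}-\frac{z^{-1}}{\Gamma(p-\gamma)}+O(|z|^{-2}).\tag{2.2}$$
For $\lambda>0$, the Laplace transform of $e_\lambda=-E_\lambda'/\lambda$ is $(s^\gamma+\lambda)^{-1}$, and
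$$E_\lambda(t)=\int_0^\infty e^{-rt}k_\lambda(r)\,dr,\qquad k_\lambda(r)=\frac{\sin\pi\gamma}{\pi}\,\frac{\lambda r^{\gamma-1}}{(\lambda+r^\gamma e^{i\pi\gamma})(\lambda+r^\gamma e^{-i\pi\gamma})}.\tag{2.3}$$
Hence $F_v$ is entire, and for $\|v\|\le1$,
$$|F_v|\le Ce^{C|\lambda|^{1/\gamma}}\text{ in }\mathbb C,\qquad|F_v|\le C|1+\lambda|^{1/\gamma}\text{ in }\Sigma,\qquad|F_v|\le C/\lambda\text{ on }(0,\infty).\tag{2.4}$$

**Lemma 2.2.** *Let $\|v\|\le1$ and $S\ge2$. If $|F_v|\le S^{-2}$ on $|\lambda|=S^\gamma$, then $\|v\|_{-\sigma}\le CS^{-\sigma}$.*

*Proof.* Let $\lambda=-s^\gamma$ and $x=\operatorname{Re}s>0$. By (2.2), $E_\lambda(t)=\gamma^{-1}e^{st}+O(1)$, and $e_\lambda(t)-\gamma^{-1}s^{1-\gamma}e^{st}$ has $L^1(0,\infty)$ norm at most $C|s|^{-\gamma}$. The two exponentials contribute $(2\gamma^2s^\gamma)^{-1}(e^{s(2T-t)}-e^{st})$ to $\psi_\lambda$. Estimating the other terms by direct integration and Young's inequality gives
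$$\|2\gamma^2s^\gamma e^{-sT}\psi_\lambda-e^{s(T-\cdot)}\|\le C|s|x^{-3/2}.$$

So the entire function $V(s)=\int_0^Tv(t)e^{s(T-t)}dt$ satisfies $|V|\le CS|x|^{-3/2}$ on the right half of $|s|=S$. On the left half this follows from Cauchy–Schwarz. On that circle $|1+s^2/S^2|=2|x|/S$. The maximum principle for $(1+s^2/S^2)^2V$ therefore gives $|V|\le CS^{-1/2}$ for $|s|\le S/2$. By Plancherel's theorem,
$$\|v\|_{-\sigma}^2\le CS^{-1}\int_0^S(1+\xi)^{-2\sigma}d\xi+CS^{-2\sigma}\le CS^{-2\sigma}.\qquad\square$$

Call a sequence $\mu_j=\kappa_j^{2\alpha}$ *regular* if $\kappa_j\asymp j$ and $\inf_j(\kappa_{j+1}-\kappa_j)>0$. Put
$$\Phi_n(\lambda)=\sum_{j=1}^n\min\{1,(\lambda/j^{2\alpha})^\nu\}\le n.$$

**Lemma 2.3.** *Fix a regular sequence and $C_1,c_1,p>0$. Let $F$ be holomorphic in $\Sigma$, with $|F|\le C_1|1+\lambda|^p$ and*
$$|F(\mu_j)|\le C_1\mu_j^pe^{-c_1\Phi_n(\mu_j)}\qquad(j\le n).$$
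*Then $|F(\lambda)|\le Ce^{-c\Phi_n(\lambda)}$ for $0<\lambda\le C_1n^{2\alpha}$, with constants independent of $F$ and $n$.*

*Proof.* In this range $\Phi_n(\lambda)\ge c\lambda^{1/2\alpha}-1$. So we may divide by $C_1(1+\lambda)^p$ and assume $|F|\le1$.

Let $A$ be a large integer; we may assume $n\ge A$. Set $\mathcal X=\{\mu_{Aj}:j\le n/A\}$ and $x_j=\mu_{Aj}^\nu$. Let $B_j$ be $B_{\mathcal X}$ without its $j$th factor. Uniformly in $A$,
$$\frac{x_j}{x_l}\asymp\Big(\frac jl\Big)^{2\alpha\nu},\qquad\frac{|x_j-x_l|}{x_j+x_l}\ge c\,\frac{|j-l|}{j+l}.$$
The factors with $x_l\le2x_j$ contribute at most $Cj$ to $-\log|B_j(x_j)|$. Each other factor contributes at most $Cx_j/x_l$. Thus
$$-\log|B_j(x_j)|\le CA^{-1}\Phi_n(\mu_{Aj}).$$

Fix $A$ with $C/A\le c_1/2$. The numbers $t_j=F(\mu_{Aj})/B_j(x_j)$ then satisfy $\sum|t_j|\le C$. The function $F(\lambda)-\sum_jt_jB_j(\lambda^\nu)$ is bounded by $C$ and vanishes on $\mathcal X$. By the Schwarz lemma, $|F(\lambda)|\le C\max_j|B_j(\lambda^\nu)|$. Finally, for $0<\lambda\le C_1n^{2\alpha}$,
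$$-\log|B_j(\lambda^\nu)|\ge\sum_{l\ne j}\min\{\lambda^\nu/x_l,\ x_l/\lambda^\nu\}\ge c\,\Phi_n(\lambda)-C.\qquad\square$$

### 2.2. Finite sums of profiles

Let $a=(a_\mu)_{\mu\in\mathcal X}$ be a finite family of real numbers or real vectors. Set
$$f_a=\sum a_\mu\mu^{1+\frac1{2\gamma}}\psi_\mu,\qquad g_a(\lambda)=\sum a_\mu\mu^{\frac1{2\gamma}}\frac{\lambda}{\mu-\lambda},\qquad D_a(\eta)=\sum a_\mu\mu^{i\eta}.$$
Writing $\int_t^T=\int_t^\infty-\int_T^\infty$ in $\psi_\mu$ gives $f_a=f_a^\infty-f_a^T$ on $(0,T)$. The function $f_a^\infty$ is defined on $(0,\infty)$.

Let $r_j=-r^\gamma e^{ij\pi\gamma}$ for $j=0,\pm1$. Partial fractions give
$$\frac{\mu k_\mu(r)}{\mu+r^\gamma}=\frac1r\sum_j\frac{C_jr_j}{\mu-r_j},\qquad C_{\pm1}=\frac{e^{\pm i\pi\gamma/2}}{4\pi\sin(\pi\gamma/2)},\quad C_0=-C_1-C_{-1}.\tag{2.5}$$
By (2.3), therefore,
$$f_a^\infty(t)=\int_0^\infty e^{-rt}\sum_jC_j\,g_a(r_j)\,\frac{dr}r.\tag{2.6}$$

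Suppose that $g_a$ vanishes at $0$ to order at least $\ell$; the value $\ell=1$ is always allowed. Let $z=\frac12-i\gamma\eta$. For $0<\operatorname{Re}z<\ell\gamma$ and $|\phi|<\pi$,
$$\begin{aligned}
\int_0^\infty g_a(-r^\gamma e^{i\phi})\,r^{-z-1}dr&=-\frac{\pi e^{i\phi z/\gamma}}{\gamma\sin(\pi z/\gamma)}\,D_a(\eta),\\
\int_0^\infty f_a^\infty(t)\,t^{z-1}dt&=\frac{\Gamma(z)\sin\frac{\pi z}2\,\sin\frac{\pi(z+\gamma)}2}{\gamma\sin\frac{\pi\gamma}2\,\sin(\pi z/\gamma)}\,D_a(\eta).
\end{aligned}\tag{2.7}$$
For $\operatorname{Re}z<\gamma$ this follows from Euler's beta integral and (2.6). It extends by analytic continuation.

When $0<\frac12-\gamma s<\ell\gamma$, define a norm by integrating over $\partial\Sigma$:
$$|a|_s^2=\sum_\pm\int_0^\infty|g_a(-(\pm ir)^\gamma)|^2\,r^{2\gamma s-2}\,dr.$$
Plancherel's theorem for the Mellin transform, (2.7) and Stirling's formula give
$$\|f_a^\infty\|\asymp|a|_0\qquad\text{if }\ell\gamma>1/2.\tag{2.8}$$

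Let $g^*(r)$ be the supremum of $|g_a(\lambda)|$ over $|\lambda|\le2r^\gamma$, $|\arg\lambda|\ge(1-\gamma)\pi/2$. Let $G(t)=\int_0^\infty e^{-rt}g^*(r)\,dr/r$.

**Lemma 2.4.** *Let $d(\mathcal X)\le d$ with $d\ge1$, let $s\in\{0,-\theta\}$, and let $\frac12-\gamma s<\ell\gamma$. With constants independent of $\mathcal X,d,\ell,a$:*

*(a) $|g_a(\lambda)B_{\mathcal X}(\lambda^\nu)|\le C|\lambda|^{\frac1{2\gamma}-s}|a|_s$ for $|\arg\lambda|\le\pi/4$.*

*(b) $g^*(r)\le C(r/R)^{\gamma\ell}\exp(CdR^{\gamma\nu})\,|a|_s$ for $R\ge\max\{r,1\}$.*

*(c) $f_a^\infty$ and $f_a^T$ are holomorphic in $\operatorname{Re}t>0$ and $\operatorname{Re}t<T$ respectively. There, $|f_a^\infty(t)|\le CG(\operatorname{Re}t)$ and $|f_a^T(t)|\le CG(\min\{T,T-\operatorname{Re}t\})$.*

*Proof.* Consider a function holomorphic in a sector, with power decay at $0$ and $\infty$. Its squared $L^2(dr/r)$ norm on a ray is convex in the angle. Apply this to $\lambda^{s-1/2\gamma}g_a$ outside $\Sigma$, and to $\lambda^{s-1/2\gamma}g_aB_{\mathcal X}(\lambda^\nu)$ inside $\Sigma$. All these ray norms are at most $C|a|_s$. The mean value inequality gives (a).

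Let $\Delta(\lambda)=\prod(1-\lambda/\mu)$. Estimating each factor, we bound all of the following by $\exp(Cd|\lambda|^\nu)$:

- $|\Delta|$ in $\mathbb C$;
- $|\Delta/B_{\mathcal X}(\lambda^\nu)|$ in $\Sigma$;
- $1/|\Delta|$ for $|\arg\lambda|\ge(1-\gamma)\pi/2$.

Apply the mean value inequality on an annulus to the polynomial $g_a\Delta$. This bounds it by $C\exp(CdR^{\gamma\nu})|a|_s$ on $|\lambda|=2R^\gamma$. The Schwarz lemma gives (b).

The first bound in (c) follows from (2.6). For the second,
$$f_a^T(t)=\iint\frac{\rho\,e^{-rT-\rho(T-t)}}{r+\rho}\sum a_\mu\mu^{\frac1{2\gamma}}k_\mu(r)k_\mu(\rho)\,dr\,d\rho.$$
The inner sum is the sum of the residues of $k_\lambda(r)k_\lambda(\rho)g_a(\lambda)/\lambda$ at the poles of $k_\lambda(r)k_\lambda(\rho)$. Surround each such pole by a disc whose radius is a small fixed multiple of its modulus. Integrating over the boundary of the union of these discs bounds the sum by
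$$C(r\rho)^{-1}\min\{r/\rho,\rho/r\}^\gamma\,\big(g^*(r)+g^*(\rho)\big).$$
Integration proves (c). $\square$

**Proposition 2.5.** *Let $d$ be large, $d(\mathcal X)\le d$ and $S=d^{1/(1-\gamma\nu)}$. There are scalar functions $v,h\in L^2(0,T)$ such that*
$$F_v=0\text{ on }\mathcal X,\qquad\|h\|=1,\qquad\|h\|_\sigma\le CS^\sigma,\qquad\|v-h\|\le\tfrac12.$$

*Proof.* Let $Y_0$ be the space of all scalar $f_a$. Let $Y_1\subset Y_0$ consist of those for which $g_a$ vanishes to order $\ell=\lceil AS\rceil$ at $0$. Its codimension is at most $\ell$.

Take $s=0$ and $R=2r+S$ in Lemma 2.4(b). By Young's inequality, $CdR^{\gamma\nu}\le C'S+rT/8$. For a large fixed $A$ we get
$$g^*(r)\le Ce^{-S}\min\{r,1\}e^{rT/8}|a|_0.$$
By Lemma 2.4(c) and (2.8),
$$\|f_a^\infty\|_{L^2(T/4,\infty)}+\|f_a^T\|_{L^2(0,3T/4)}\le Ce^{-S}\|f_a^\infty\|.$$
For large $S$ this gives $\|f_a^\infty\|\le2\|f_a\|$. Hence $\|f_a\|_{L^2(T/4,3T/4)}\le\frac12\|f_a\|$ on $Y_1$.

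Among step functions with $\ell+1$ equal steps on $(T/4,3T/4)$, choose $h$ of norm one orthogonal to $Y_0\ominus Y_1$. Such functions satisfy $\|h\|_\sigma\le C\ell^\sigma$, since $\sigma<1/2$. Take $v=h-P_{Y_1}h$, where $P$ denotes orthogonal projection. $\square$

We next compare $f_a$ with the element
$$H_a(s)=\sum a_\mu\frac{\mu^{\nu/2}}{s+\mu^\nu}$$
of the Hardy space $H^2$ of the right half-plane. The beta integral gives
$$\langle H_a,H_{a'}\rangle_{H^2}=c\int_{\mathbb R}\frac{D_a\cdot\overline{D_{a'}}}{\cosh(\pi\eta/\nu)}\,d\eta,\qquad\|H_a\|^2_{L^2(0,\infty)}=c'\int_{\mathbb R}\frac{|D_a|^2\,d\eta}{\cosh^2(\pi\eta/\nu)}.\tag{2.9}$$
We write $\mu^sa$ for the family $(\mu^sa_\mu)$.

**Proposition 2.6.** *Assume (1.3) and fix $d\ge1$. The following hold uniformly for families supported on sets with $d(\mathcal X)\le d$.*

*(a) For $|s|\le\theta$, we have $|a|_s\asymp\|H_{\mu^sa}\|_{H^2}\asymp\||\xi|^{s/\nu}H_a(i\xi)\|_{L^2(\mathbb R)}$.*

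*(b) $\|f_a\|\asymp|a|_0$, $\ \|f_a\|_{-\sigma}\le C|a|_{-\theta}\le C|a|_0$, and $\|f_a\|_\sigma\le C(|a|_0+|a|_\theta)$.*

*(c) For a constant $c_\gamma>0$,*
$$(f_a,f_{a'})=\int_{\mathbb R}D_a\cdot\overline{D_{a'}}\,w\,d\eta+O(|a|_{-\theta}|a'|_{-\theta}),\qquad w(\eta)=c_\gamma\frac{\cosh\pi\gamma\eta+\sin\pi\gamma}{\cosh2\p\eta-\cos(\pi/\gamma)}.$$

*(d) $(f_a,f_{\mu^{2\theta}a})\ge c|a|_\theta^2-C|a|_0|a|_\theta$.*

*Proof.* Condition (1.3) says that $\frac12+\sigma<\gamma$, so we may take $\ell=1$.

**Step 1.** By Mellin–Plancherel, the squares of the three quantities in (a) are comparable to
$$\int_{\mathbb R}|D_a(\eta-is)|^2e^{-\pi|\eta|/\nu}d\eta.$$
No pole lies on the lines used, because $\frac12+\sigma<\gamma$ and $\theta<\nu/2$.

The same integral bounds $\|f_a^\infty\|^2_{\dot H^{\gamma s}(\mathbb R)}$. Indeed, on each half-line the Fourier transform of $f_a^\infty$ has, at $1-z$, a Mellin transform equal to $\Gamma(1-z)e^{\mp i\pi(1-z)/2}$ times the second line of (2.7). The inequality $|a|_{-\theta}\le C|a|_0$ follows from the definition, with Lemma 2.4(b) used for $r\le1$.

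**Step 2.** We show that, with $f_a$ extended by zero,
$$\|f_a-f_a^\infty\|_\sigma\le C|a|_{-\theta}.\tag{2.10}$$
Lemma 2.4 gives $G(t)\le Ct^{-\gamma}|a|_{-\theta}$ for $t\ge T/4$. With Cauchy's estimate, this bounds $f_a^\infty$ in $H^1(T,\infty)$.

The Laplace transform of $t\mapsto f_a^T(T-t)$ is
$$\int_0^\infty e^{-rT}\,\frac{s^\gamma-r^\gamma}{s-r}\sum a_\mu\mu^{\frac1{2\gamma}}\frac{\mu k_\mu(r)}{(\mu+r^\gamma)(\mu+s^\gamma)}\,dr.$$
By (2.5), the inner sum equals
$$\frac1r\sum_jC_j\frac{g_a(r_j)+r_js^{-\gamma}g_a(-s^\gamma)}{r_j+s^\gamma}.$$
For $s=i\xi$ we have $|r_j+s^\gamma|\asymp r^\gamma+|\xi|^\gamma$. The transform is thus at most
$$C\min\{|\xi|^{\gamma-1},|\xi|^{-1}\}\big(|a|_{-\theta}+|\xi|^{-\gamma}|g_a(-(i\xi)^\gamma)|\big).$$
Square this and integrate against $(1+|\xi|)^{2\sigma}$. For $|\xi|\le1$ use Lemma 2.4(b) and $\gamma>1/2$. For $|\xi|\ge1$ use $2\sigma\le\gamma$ and the definition of $|a|_{-\theta}$. This proves (2.10), and with it the upper bounds in (b).

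By (2.7) and the reflection formula for $\Gamma$, we have $(f_a^\infty,f_{a'}^\infty)=\int D_a\cdot\overline{D_{a'}}\,w$. So (c) follows as well.

**Step 3.** Suppose that $\|f_a^\infty\|=1$ and $\|f_a\|\to0$ along a sequence. By Lemma 2.4, a subsequence of the $f_a^\infty$ and the $f_a^T$ converges locally uniformly in their respective half-planes. The limits agree on $(0,T)$. They therefore form a bounded entire function tending to zero at $+\infty$, which must vanish. Dominated convergence gives $\|f_a^\infty\|\to0$, a contradiction. With (2.8), this completes (b).

**Step 4.** Take $a'=\mu^{2\theta}a$ in (c). We have $\theta<1/4$, and $\cos2\pi\theta>\cos(\pi/\gamma)$ by (1.3). So $w$ has no pole in $|\operatorname{Im}\eta|\le\theta$. Shifting the contour turns the integral into $\int|D_a(\eta-i\theta)|^2w(\eta-i\theta)\,d\eta$.

On this line the numerator and denominator of $w$ have positive real parts, comparable to their moduli. Their imaginary parts have the same sign. Hence $\operatorname{Re}w(\eta-i\theta)\ge ce^{-\pi|\eta|/\nu}$. Since $|a'|_{-\theta}\asymp|a|_\theta$, we obtain (d). $\square$

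## 3. Boundary estimates in a single edge

Fix an edge $(0,b)$ and write $I_+,I_-$ for the left and right fractional integrals. By [20], $I_+^s$ is an isomorphism from $L^2$ onto $H^s$ if $0<s<1/2$, and onto $\{y\in H^s:y(0)=0\}$ if $1/2<s<1$.

Let $\mathscr D$ be the space of functions
$$y=y_*\frac{x^{\alpha-1}}{\Gamma(\alpha)}+I_+^\alpha(w/\beta),\qquad w=w(b)+I_-^\alpha G,\qquad G\in L^2(0,b),$$
with $y_*$ and $w(b)$ arbitrary constants. For such $y$, put
$$\mathcal Ly=G+qy,\qquad\mathsf ty=\omega=I_+^{1-\alpha}y,\qquad\mathsf py=w=\beta\omega'.$$
Fubini's theorem gives Green's formula
$$(\mathcal Ly,\tilde y)=\int_0^b\big(\beta\,\mathbb D^\alpha y\,\mathbb D^\alpha\tilde y+qy\tilde y\big)-[\mathsf py\;\mathsf t\tilde y]_0^b.\tag{3.1}$$
The four endpoint values of $\mathsf ty$ and $\mathsf py$ can be prescribed freely, since $x^{\alpha-1}$ and $I_+^\alpha(1/\beta)$ are linearly independent.

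Let $A_D$ be the self-adjoint restriction of $\mathcal L$ defined by $\mathsf ty(0)=\mathsf ty(b)=0$. Its form norm is the $H^\alpha$ norm on a subspace of finite codimension. By the min–max principle, its eigenvalues satisfy $\mu_j\asymp j^{2\alpha}$.

**Lemma 3.1.** *For $y\in\mathscr D$ and $L\ge1$,*
$$L^{-1/2}\|\mathsf py\|+L^{-\theta}\|\mathsf ty\|_\infty+L^{\theta-1}\|\mathsf py\|_\infty\le C\big(\|y\|+L^{-1}\|\mathcal Ly\|\big).$$

*Proof.* For an interval $I$ of length $\varepsilon$, scaling gives $\|I_-^{1-\alpha}\mathbf 1_I\|\le C\varepsilon^{3/2-\alpha}$. Also, $I_-^\alpha$ maps $L^2$ into $C^{\alpha-1/2}$. Averaging over such intervals yields
$$\|\omega\|_\infty\le C(\varepsilon^{1/2}\|w\|+\varepsilon^{1/2-\alpha}\|y\|),\qquad\|w\|_\infty\le C(\varepsilon^{-1/2}\|w\|+\varepsilon^{\alpha-1/2}\|G\|).$$
Take $\varepsilon=\delta bL^{-1/2\alpha}$ in the first inequality and $\varepsilon=bL^{-1/2\alpha}$ in the second. Insert both in $\int w^2/\beta=(G,y)+[w\omega]_0^b$. For small fixed $\delta$ this gives $\|w\|\le C(L^{1/2}\|y\|+L^{-1/2}\|G\|)$, and the lemma follows. $\square$

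**Proposition 3.2.** *Let $\lambda=\kappa^{2\alpha}$ be large, $y\in\mathscr D$ and $g=(\mathcal L-\lambda)y$. Then*
$$\|y\|\le\|g\|+\lambda\big(|\mathsf ty(b)|+|\mathsf py(b)|\big).\tag{3.2}$$
*If $y\in D(A_D)$, then also*
$$\|y\|\le C\big(\kappa^{1-2\alpha}\|g\|+\kappa^{-\alpha}|\mathsf py(0)|\big).\tag{3.3}$$

*Proof.* Let $y$ be real with $\|y\|=1$. Write $G=\lambda y+g_0$, where $g_0=g-qy$.

For a smooth weight $\chi$, the operator $M=I_+^\alpha\chi I_+^{1-\alpha}$ is a Volterra operator with the smooth kernel
$$M(x,t)=\frac{\sin\pi\alpha}\pi\int_0^1s^{-\alpha}(1-s)^{\alpha-1}\chi(t+s(x-t))\,ds.$$
In particular, $M(x,x)=\chi(x)$ and $M_x(x,x)=(1-\alpha)\chi'(x)$. Since $I_-^\alpha$ is injective, every compact operator $Q$ on $L^2$ satisfies Ehrling's inequality
$$\|Q\phi\|\le\varepsilon\|\phi\|+C_\varepsilon\|I_-^\alpha\phi\|.\tag{3.4}$$

**Step 1.** Take $\chi=e^{Ax}$, with $A>0$ so large that $(\beta\chi)'\ge c$. Multiplying $\beta\omega'=w(b)+I_-^\alpha G$ by $\chi\omega$ gives
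$$\tfrac12[\beta\chi\omega^2]_0^b-\tfrac12\int(\beta\chi)'\omega^2=w(b)\int\chi\omega+(\lambda y+g_0,My).$$
Put $\xi(x)=\int_x^by$. Integration by parts gives $\|My\|\le C(\|\xi\|+|\xi(0)|)$ and
$$(y,My)=\tfrac12\xi(0)^2+(\alpha-\tfrac12)\int\chi'\xi^2+\xi(0)\int M_x(x,0)\xi+\iint_{t<x}M_{xt}\,\xi(t)\xi(x).$$
By (3.4), this is at least $c(\xi(0)^2+\|\xi\|^2)-C\|I_-^\alpha\xi\|^2$. Moreover,
$$\lambda\|I_-^\alpha\xi\|=\|I_-^1(\beta\omega'-w(b)-I_-^\alpha g_0)\|\le C(\|\omega\|+|\omega(b)|+|w(b)|+\|g_0\|).$$
For large $\lambda$ we conclude that
$$\lambda(\xi(0)^2+\|\xi\|^2)+\omega(0)^2+\|\omega\|^2\le C\big(\omega(b)^2+w(b)^2+\lambda^{-1}\|g_0\|^2\big).$$

Suppose (3.2) fails. The right side is then $O(1/\lambda)$. Hence $y_*=\omega(0)=O(\lambda^{-1/2})$, and $|(y,\phi)|\le C\lambda^{-1}\|\phi\|_{H^1}$ for all $\phi\in H^1$.

By Lemma 3.1, $y_1=I_+^\alpha(w/\beta)$ has $H^\alpha$ norm $O(\lambda^{1/2})$. Mollification gives $\phi$ with $\|y_1-\phi\|\le C\varepsilon^\alpha\lambda^{1/2}$ and $\|\phi\|_{H^1}\le C/\varepsilon$. Thus
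$$1=(y,y)\le C\big(\lambda^{-1/2}+\varepsilon^\alpha\lambda^{1/2}+(\lambda\varepsilon)^{-1}\big).$$
With $\varepsilon=\lambda^{-s}$ and $\frac1{2\alpha}<s<1$, this is impossible for large $\lambda$.

**Step 2.** Let $y\in D(A_D)$. We may assume $\|g\|\le\kappa^{2\alpha-1}$. Lemma 3.1 gives $\|w\|\le C\kappa^\alpha$ and $\|w\|_{H^\alpha}\le C\kappa^{2\alpha}$. Since $y_*=0$, we have $y(0)=0$ and $w/\beta=I_+^{1-\alpha}y'$. By interpolation,
$$\|y'\|\le C\|w\|_{H^{1-\alpha}}\le C\kappa.$$

Now take $\chi=e^{-Ax}$, with $A>0$ so large that $(\chi/\beta)'\le-c$. We have
$$\tfrac12[\chi w^2/\beta]_0^b-\tfrac12\int(\chi/\beta)'w^2+(G,(My')')=0.$$
For $G\in C_c^\infty$ this follows on multiplying $w'=I_-^\alpha G'$ by $\chi w/\beta$. It extends to $G\in L^2$ by continuity. Furthermore,
$$(y,(My')')=\tfrac12\chi(b)y(b)^2-(\alpha-\tfrac12)\int\chi'y^2-\iint_{t<x}M_{xt}\,y(t)y(x)\ge c-C\|I_-^\alpha y\|^2.$$
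Use $\lambda I_-^\alpha y=w-w(b)-I_-^\alpha g_0$ to absorb the last term. We get $\lambda\le C(w(0)^2+\kappa\|g\|+\kappa)$. Since $\kappa=o(\lambda)$, this is (3.3). $\square$

**Corollary 3.3.** *After finitely many are discarded, the eigenvalues of $A_D$ are simple and form a regular sequence. The normalized eigenfunctions satisfy $c\le|\mathsf py_j(0)|\le C\mu_j$ and $|\mathsf py_j(b)|\ge1/\mu_j$.*

*Proof.* For the gap, apply (3.3) to a nontrivial combination of $y_j$ and $y_{j+1}$ with zero flux at $0$. The other bounds follow from (3.2), (3.3) and Lemma 3.1. $\square$

## 4. Estimates in a general star graph

Let $\mathscr D_*$ consist of the $y=(y^i)$ with $y^i\in\mathscr D$ that satisfy the junction conditions and $\mathsf ty^1(b_1)=0$. For $i\ge2$, put
$$((\mathcal By)^i,(\mathcal Cy)^i)=\begin{cases}(\mathsf ty^i(b_i),\,-\mathsf py^i(b_i)),&i\le m,\\(\mathsf py^i(b_i),\ \mathsf ty^i(b_i)),&i>m.\end{cases}$$
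The positive self-adjoint operator $\mathcal A$ of [1] is the restriction of $\mathcal L$ to $\ker\mathcal B$. Let $(\lambda_k,\varphi_k)$ be its orthonormal eigenpairs, and let $c_k=\mathcal C\varphi_k\in\mathbb R^{N-1}$.

A subscript $k$ on an element of $\mathbb L^2$ denotes its coefficient along $\varphi_k$. By (3.1) and the surjectivity of $\mathcal B$, for $y,g\in\mathbb L^2$,
$$y\in\mathscr D_*,\ \mathcal Ly=g,\ \mathcal By=e\quad\Longleftrightarrow\quad\lambda_ky_k=g_k+c_k\cdot e\ \text{ for all }k.\tag{4.1}$$
Testing the very-weak formulation of [1] with multiples of $\varphi_k$ gives
$$(Zv)_k=e_{\lambda_k}*(c_k\cdot v),\qquad(Kv)_k=c_k\cdot F_v(\lambda_k).\tag{4.2}$$

**Lemma 4.1.** *We have $\lambda_k\asymp k^{2\alpha}$, and every interval of length one contains at most $C$ of the numbers $\lambda_k^{1/2\alpha}$. There is $p_0$ such that, for large $\lambda$ and all $\varphi\in D(\mathcal A)$,*
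$$\|\varphi\|\le\lambda^{p_0}\big(\|(\mathcal A-\lambda)\varphi\|+|\mathcal C\varphi|\big).\tag{4.3}$$

*Proof.* The form of the direct sum of the operators $A_D$ is the restriction of the form of $\mathcal A$ to a subspace of codimension at most $N$. So the counting functions differ by at most $N$. Corollary 3.3 gives the first two assertions.

For $i\ge2$, (3.2) bounds $\|\varphi^i\|$ by the right side of (4.3). Lemma 3.1 and the junction conditions then bound $\mathsf t\varphi^1(0)$ and $\mathsf p\varphi^1(0)$, with a further factor $C\lambda$. Subtract from $\varphi^1$ a fixed lifting multiplied by $\mathsf t\varphi^1(0)$, and apply (3.3). $\square$

We write $v^{(2)}$ for the control on edge $2$, which is of Dirichlet type.

**Lemma 4.2.** *For $L\ge1$, all controls $v$ and all scalar $h\in H^\sigma(0,T)$,*
$$\sum_k\frac{|c_k|^2}{(\lambda_k+L)^2}\le CL^{-2\theta},\qquad\|Zv\|\le C\|v\|_{-\sigma},\tag{4.4}$$
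$$|(v^{(2)},h)|^2\le C\|Zv\|\,\|v\|\,\|h\|\,\|h\|_\sigma.\tag{4.5}$$

*Proof.* Lemma 3.1 gives $\|\mathcal C(\mathcal A+L)^{-1}\|\le CL^{-\theta}$, which is the first inequality. The second follows from (4.2) and Plancherel's theorem, since $|(i\xi)^\gamma+\lambda_k|\asymp1+|\xi|^\gamma+\lambda_k$.

Let $\rho_\varepsilon$ be a standard mollifier supported in $(0,\varepsilon)$, with $\varepsilon\le1$. By (4.1) and (4.2), $y=\rho_\varepsilon*Zv$ satisfies
$$\mathcal By=\rho_\varepsilon*v,\qquad\mathcal Ly=-(\mathbb D_t^\gamma\rho_\varepsilon)*Zv\qquad\text{on }(0,T).$$
We have $\|\mathbb D_t^\gamma\rho_\varepsilon\|_{L^1}\le C\varepsilon^{-\gamma}$. Lemma 3.1 with $L=\varepsilon^{-\gamma}$ gives $\|\rho_\varepsilon*v^{(2)}\|_{L^2(0,T)}\le C\varepsilon^{-\sigma}\|Zv\|$. Hence
$$|(v^{(2)},h)|\le C\varepsilon^{-\sigma}\|Zv\|\|h\|+C\varepsilon^\sigma\|v\|\|h\|_\sigma.$$
Optimizing in $\varepsilon$ proves (4.5). $\square$

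Each eigenfunction constrains only one linear combination of the components of $F_v$. The uncontrolled edge lets us estimate all of them.

**Proposition 4.3.** *Let $F:\Sigma\to\mathbb C^{N-1}$ be holomorphic, with $|F|\le1$ and $\sum_k|c_k\cdot F(\lambda_k)|^2\le e^{-2n}$. Then $|F(\lambda)|\le Ce^{-c\Phi_n(\lambda)}$ for $0<\lambda\le n^{2\alpha}$.*

*Proof.* Define
$$g=\sum_k\big(c_k\cdot F(\lambda_k)\big)\varphi_k,\qquad W(\lambda)=\sum_k\frac{c_k\cdot(F(\lambda)-F(\lambda_k))}{\lambda_k-\lambda}\,\varphi_k.$$
The difference quotient of $F$ is at most $C/\lambda_k$; near $\lambda_k$ this is Cauchy's estimate. By (4.4), $W$ is bounded and holomorphic in $\Sigma$. By (4.1),
$$(\mathcal L-\lambda)W=-g,\qquad\mathcal BW=F(\lambda),\qquad\|g\|\le e^{-n}.$$
All endpoint values of $\mathsf tW$ and $\mathsf pW$ are holomorphic in $\lambda$, and are $O(1+|\lambda|)$ by Lemma 3.1.

Call such a function *small* if, for each fixed $C_1$, it is at most $Ce^{-c\Phi_n}$ on $(0,C_1n^{2\alpha}]$. Let $(\mu_j,y_j)$ be the eigenpairs of Corollary 3.3 on edge $i$. Green's formula gives
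$$\big|[\mathsf tW^i(\mu_j)\;\mathsf py_j]_0^{b_i}\big|\le e^{-n}.$$
On edge $1$ the term at $b_1$ vanishes. Corollary 3.3 and Lemma 2.3 show that the common junction value $\mathsf tW(0)$ is small. The same two results then show that $\mathsf tW^i(b_i)$ is small for each $i\ge2$.

Finally, the points $((\kappa_j+\kappa_{j+1})/2)^{2\alpha}$ form a regular sequence on which the resolvent of $A_D$ is bounded. At these points Lemma 3.1 gives
$$|\mathsf pW^i(b_i)|\le C\lambda^2\big(|\mathsf tW(0)|+|\mathsf tW^i(b_i)|+e^{-n}\big).$$
By Lemma 2.3, $\mathsf pW^i(b_i)$ is small too. This covers every component of $F$. $\square$

**Lemma 4.4.** *For large $n$ and any $L\ge1$, there is a finite set $\mathcal X\subset(L,\infty)$ with $d(\mathcal X)\le CnL^{-\nu}$ such that*
$$F_v|_{\mathcal X}=0\quad\Longrightarrow\quad\sum_{\lambda_k>L}|(Kv)_k|^2\le e^{-2n}\|v\|^2.$$

*Proof.* Let $\|v\|=1$. By (2.4) and (4.4), the eigenvalues above $e^{A_1n}$ contribute at most $Ce^{-2\theta A_1n}$. Fix $A_1=2/\theta$.

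Let $\mathcal X$ consist of the points $Le^{j/(A_2n)}$, $j\ge1$, that do not exceed $e^{A_1n+1}$. Each $\lambda\in(L,e^{A_1n}]$ has at least $A_2n-1$ of them in $[\lambda,e\lambda]$. The Schwarz lemma and (2.4) give $|F_v(\lambda)|\le Ce^{A_1n/\gamma-cA_2n}$ there. Since $\sum_{\lambda_k\le e^{A_1n}}|c_k|^2\le Ce^{2A_1n}$, a large fixed $A_2$ suffices. $\square$

## 5. Rates of convergence of the low-regret control

We can now state the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold. If $2\alpha+\gamma>2$, assume also (1.3). Then, for all small $\tau>0$,*
$$\sup_{\|\bar y\|\le1}\|u^\tau-u\|\asymp\mathcal R(\tau),\qquad\sup_{\|\bar y\|\le1}\big(J_\tau(u)-J_\tau(u^\tau)\big)\asymp\mathcal R(\tau)^2,$$
*where $\mathcal R$ is given by (1.2).*

### 5.1. Reduction to a stability estimate

Let $Y=\mathcal U^\perp$ and
$$\mathcal M(\varepsilon)=\sup\{\|Zv\|:\ v\in Y,\ \|v\|\le1,\ \|Kv\|\le\varepsilon\}.$$
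Put $\tilde y=\bar y-Zu$. Optimality of $u$ gives $\zeta u=P_{\mathcal U}Z^*\tilde y$. So $\bar y=(I+\zeta^{-1}ZP_{\mathcal U}Z^*)\tilde y$, and $\bar y\mapsto\tilde y$ is an isomorphism.

The error $e^\tau=u^\tau-u$ satisfies, for every control $v$,
$$(Ze^\tau,Zv)+\zeta(e^\tau,v)+\tau^{-1}(Ke^\tau,Kv)=(\tilde y,ZP_Yv).\tag{5.1}$$
For $v=e^\tau$, the left side equals $J_\tau(u)-J_\tau(u^\tau)$. Since $KP_Y=K$, we obtain
$$\zeta\|e^\tau\|^2\le J_\tau(u)-J_\tau(u^\tau)\le C\mathcal M(\sqrt\tau)^2\|\bar y\|^2.$$

Conversely, let $v\in Y$, $\|v\|\le1$ and $\|Kv\|\le\tau$. Then (5.1) gives $|(\tilde y,Zv)|\le C\|e^\tau\|$. Hence $\sup_{\|\bar y\|\le1}\|e^\tau\|\ge c\mathcal M(\tau)$.

Replacing $\tau$ by a fixed power changes $\mathcal R$ by a bounded factor. It therefore remains to prove
$$\mathcal M(e^{-n})\asymp\mathcal R(e^{-n})\qquad(n\to\infty).\tag{5.2}$$

### 5.2. The case $2\alpha+\gamma\le2$

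Set
$$d_n=\sum_{j\le n}j^{-2\alpha\nu},\qquad S_n=d_n^{1/(1-\gamma\nu)}.$$
Then $S_n\to\infty$, $S_n\le C\sqrt n$ and $S_n^{-\sigma}\asymp\mathcal R(e^{-n})$.

*Proof of (5.2).*

**Step 1: upper bound.** Let $v$ be any control with $\|v\|\le1$ and $\|Kv\|\le e^{-n}$. Put $S=\varepsilon S_n$, with $0<\varepsilon<1$. The terms with $j\ge C\sqrt n$ give
$$\Phi_n(S^\gamma/2)\ge cS^{\gamma\nu}d_n=c\,\varepsilon^{\gamma\nu-1}S.$$
Apply Proposition 4.3 to $F_v/(C(1+\lambda)^{1/\gamma})$. On $[S^\gamma/2,S^\gamma]$ it yields
$$|F_v|\le CS\exp(-c\varepsilon^{\gamma\nu-1}S).$$

On $|\lambda|\le2S^\gamma$ we have $|F_v|\le Ce^{CS}$. Seen from $|\lambda|\le S^\gamma$, the segment has harmonic measure bounded below in the slit disc, independently of $S$. The two-constants theorem gives
$$|F_v(\lambda)|\le C\exp\big((C-c\varepsilon^{\gamma\nu-1})S\big),\qquad|\lambda|\le S^\gamma.$$
Since $\gamma\nu<1$, this is at most $S^{-2}$ for a small fixed $\varepsilon$ and all large $n$. Lemma 2.2 and (4.4) give
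$$\|Zv\|\le C\|v\|_{-\sigma}\le CS_n^{-\sigma}.$$
Letting $n\to\infty$ also shows that $\mathcal U=\{0\}$ here, so every control belongs to $Y$.

**Step 2: lower bound.** Take the set from Lemma 4.4 with $L=n^{2\alpha}$, and add to it all eigenvalues $\lambda_k\le L$. The resulting set has $d(\mathcal X)\le Cd_n$.

Use the function $v$ of Proposition 2.5 as the control on edge $2$, with all other controls zero. Then $\|v\|\le3/2$, $\|Kv\|\le e^{-n}\|v\|$ and $(v^{(2)},h)\ge1/2$. By (4.5), $\|Zv\|\ge cS_n^{-\sigma}$. $\square$

### 5.3. The case $2\alpha+\gamma>2$

Assume (1.3). Now $\sum\lambda_k^{-\nu}<\infty$, so Proposition 2.6 applies with a fixed $d$. Put $\delta(L)=L^{\frac1{2\alpha}-\nu}$. Then
$$\sum_{\lambda_k>L}\lambda_k^{-\nu}\le C\delta(L),\qquad\delta(n^{2\alpha})^{\theta/\nu}=\mathcal R(e^{-n}).$$

Call a finite family $a$ *admissible* if it is supported on the spectrum and $a_\mu\in\mathcal C\ker(\mathcal A-\mu)$ for every $\mu$. Let $Y_L$ be the space of the $f_a$ with $a$ admissible and supported in $(0,L]$. By (4.2), $\bigcup_LY_L$ is dense in $Y$.

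**Lemma 5.2.** *For large $n$, every $f_a\in Y_{n^{2\alpha}}$ equals $K^*p$ for some $p$ with $\|p\|\le e^{Cn}|a|_0$.*

*Proof.* Choose $p_\mu\in\ker(\mathcal A-\mu)$ of least norm with $\mathcal Cp_\mu=\mu^{1+1/2\gamma}a_\mu$. Then $p=\sum p_\mu$ satisfies $K^*p=f_a$, and $g_a$ has residue $-\mathcal Cp_\mu$ at $\mu$.

Fix $p_1>2\alpha p_0$. Let $\mathcal X$ be the set of eigenvalues up to $n^{2\alpha}$. Group them by linking neighbours at distance less than $n^{-p_1}$. By Lemma 4.1 each group has diameter $O(n^{-p_1})$.

The component $p_{\mathcal G}$ of $p$ in a group $\mathcal G$ satisfies $\|p_{\mathcal G}\|\le n^C|\mathcal Cp_{\mathcal G}|$. For high groups this follows from (4.3). Each of the finitely many low eigenvalues forms a group by itself, and there the bound follows from the minimal choice of $p_\mu$.

Surround $\mathcal G$ by a contour of bounded length, at distance at least $n^{-p_1}/3$ from $\mathcal X$. On it, the factor of $B_{\mathcal X}(\lambda^\nu)$ indexed by $\mu$ has modulus at least $c|\lambda^{1/2\alpha}-\mu^{1/2\alpha}|/n$. The counting bound of Lemma 4.1 gives
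$$|B_{\mathcal X}(\lambda^\nu)|\ge n^{-C}\prod_{l\le n}(cl/n)^C\ge e^{-Cn}.$$
Lemma 2.4(a) and the residue theorem give $|\mathcal Cp_{\mathcal G}|\le e^{Cn}|a|_0$. Sum over the $O(n)$ groups. $\square$

*Proof of the upper bound in (5.2).* Let $h$ be supported in $[0,T]$ with $\|h\|_\sigma\le1$, and write $P_{Y_L}h=f_a$. Since $f_{\mu^{2\theta}a}\in Y_L$, Proposition 2.6 gives
$$c|a|_\theta^2-C|a|_0|a|_\theta\le(h,f_{\mu^{2\theta}a})\le C|a|_\theta,\qquad|a|_0\le C.$$
Thus $|a|_\theta\le C$, uniformly in $L$.

Let $\mathcal X$ be the set of eigenvalues in $(n^{2\alpha},L]$, and put $a'_\mu=B_{\mathcal X}(\mu^\nu)a_\mu$. Then $f_{a'}\in Y_{n^{2\alpha}}$.

Suppose $Q$ is bounded and holomorphic in the half-plane, and real on $(0,\infty)$. The map $H_a\mapsto H_{Q(\mu^\nu)a}$ is the adjoint of multiplication by $Q$ on $H^2$, so its norm is at most $\sup|Q|$. Apply this to $B_{\mathcal X}$ and to $(1-B_{\mathcal X}(s))s^{-\theta/\nu}$. By (2.1) and Proposition 2.6(a),
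$$|a'|_0\le C,\qquad|a-a'|_0\le C\delta(n^{2\alpha})^{\theta/\nu}|a|_\theta\le C\mathcal R(e^{-n}).$$

For $v\in Y$, Lemma 5.2 now gives
$$|(v,P_{Y_L}h)|\le e^{Cn}\|Kv\|+C\mathcal R(e^{-n})\|v\|.$$
Let $L\to\infty$ and take the supremum over $h$. By (4.4), $\mathcal M(e^{-(C+1)n})\le C'\mathcal R(e^{-n})$. $\square$

*Proof of the lower bound in (5.2).*

**Step 1: an inner function.** Let $\omega_k=\lambda_k^\nu$ and $\rho=1/(2\alpha\nu)<1$. Define matrix functions by $\Theta_0=I$ and
$$\Theta_k(s)=\Theta_{k-1}(s)\Big(I-\frac{2s}{s+\omega_k}\pi_k\Big),$$
where $\pi_k$ is the orthogonal projection onto the span of $\Theta_{k-1}(\omega_k)^{\mathsf T}c_k$. These functions are contractive in the half-plane and unitary on its boundary. By induction,
$$\Theta_kH^2=\{H\in H^2:\ c_j\cdot H(\omega_j)=0\text{ for }j\le k\}.$$

Since $\sum1/\omega_k<\infty$, the $\Theta_k$ converge to a function $\Theta$. Proposition 4.3 applies to its columns for every $n$, so
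$$\|\Theta(x)\|\le Ce^{-cx^\rho}\qquad(x>0).\tag{5.3}$$

For large $L$, write $\Theta=\Theta^-\Theta^+$, where $\Theta^-$ contains the factors with $\lambda_k\le L$. Put $\delta=\delta(L)$. We claim that
$$\Pi:=\sum_{\lambda_k>L}\pi_k/\omega_k\ge c\,\delta I.\tag{5.4}$$
For $x\ge2L^\nu$ we have $\|\Theta^-(x)^{-1}\|\le\exp(CL^{1/2\alpha})$. Let $X$ be a large fixed multiple of $L^\nu$. Then (5.3) gives $\|\Theta^+\|\le e^{-cX^\rho}$ on $[X,2X]$.

For a real unit vector $e$, the function $-\log|e\cdot\Theta^+(s)e|$ is nonnegative and superharmonic. In the slit half-plane, the harmonic measure of $[X,2X]$ at $x\in(0,X)$ is at least $cx/X$, by scaling and Hopf's lemma. Therefore
$$2e\cdot\Pi e=\lim_{x\downarrow0}\frac{-\log|e\cdot\Theta^+(x)e|}x\ge cX^{\rho-1}\ge c\delta.$$
This proves (5.4).

**Step 2: a test function.** Let $\Theta^\sharp$ be a finite initial part of the product $\Theta^+$. Take it long enough that its part $\Pi^\sharp$ of the sum (5.4) is at least $c\delta I/2$. For a coordinate vector $e$, set
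$$H(s)=\delta^{-1/2}\,\Theta^-(s)\,\frac{I-\Theta^\sharp(s)}s\,e.$$
This function belongs to $\Theta^-H^2\ominus\Theta^-\Theta^\sharp H^2$. In particular, $H=H_a$ for an admissible $a$.

Telescoping the product gives $|H(s)|\le C\delta^{-1/2}\min\{\delta,1/|s|\}$. It also gives
$$\frac{I-\Theta^\sharp(i\xi)}{i\xi}=2\Pi^\sharp+O(\delta^2|\xi|)\qquad(|\xi|\le1/\delta).$$
For $|\xi|\le c/\delta$, all singular values of this matrix are therefore at least $c\delta$. Since $\Theta^-(i\xi)$ is unitary, some choice of $e$ gives $\|H^{(2)}\|_{H^2}\ge c$. Proposition 2.6, applied also to the scalar family $a^{(2)}$, yields
$$\|f_a\|\le C,\qquad\|f_a^{(2)}\|\ge c,\qquad|a|_{\pm\theta}\le C\delta^{\mp\theta/\nu},\qquad\|f_a\|_\sigma\le C\delta^{-\theta/\nu}.\tag{5.5}$$

**Step 3: comparison of scalar products.** We have
$$\|H\|_{L^2(0,\infty)}^2\le C\int_0^\infty\|\Theta^-(x/\delta)\|^2\min\{1,x^{-2}\}\,dx.$$
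For fixed $x$ we have $x/\delta=o(L^\nu)$. Hence $\|\Theta^-(x/\delta)\|\le e^{Cx}\|\Theta(x/\delta)\|$ for large $L$, and this tends to zero by (5.3). Thus $\|H\|_{L^2(0,\infty)}\to0$ as $L\to\infty$. By (2.9), $D_a\to0$ in $L^2_{\rm loc}(\mathbb R)$.

The function $w(\eta)\cosh(\pi\eta/\nu)$ has a positive limit as $|\eta|\to\infty$. Also, $|a|_{-\theta}\to0$ by (5.5). Proposition 2.6(c) and (2.9) therefore give, for a constant $c_*$,
$$(f_a,f_{a'})=c_*\langle H,H_{a'}\rangle_{H^2}+o(1)\,|a'|_0.\tag{5.6}$$
This is uniform over the families $a'$ allowed in Proposition 2.6.

**Step 4: conclusion.** Take $L=(An)^{2\alpha}$ and the set $\mathcal X$ of Lemma 4.4. Then $d(\mathcal X)\le C\delta/A$. Let $Y'$ be spanned by $Y_L$ and the functions $\psi_\mu e'$ with $\mu\in\mathcal X$ and $e'\in\mathbb R^{N-1}$.

The function $B_{\mathcal X}H$ lies in $\Theta^-H^2$ and vanishes at $\mu^\nu$ for $\mu\in\mathcal X$. So it is orthogonal to $H_{a'}$ whenever $f_{a'}\in Y'$. By (2.1) and (5.5),
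$$\|(1-B_{\mathcal X})H\|_{H^2}\le CA^{-\theta/\nu}.$$
Hence (5.6) and Proposition 2.6(b) give $\|P_{Y'}f_a\|\le CA^{-\theta/\nu}+o(1)$.

Set $v=P_Y(f_a-P_{Y'}f_a)$. Then $\|v\|\le C$, and $\|Kv\|\le Ce^{-n}$ by Lemma 4.4. Since $f_a\in Y$, we also have $\|v-f_a\|\le\|P_{Y'}f_a\|$. For a large fixed $A$ and all large $n$, it follows that $(v^{(2)},f_a^{(2)})\ge c$. By (4.5) and (5.5),
$$\|Zv\|\ge c\delta^{\theta/\nu}\ge c\mathcal R(e^{-n}).$$
This proves (5.2), and hence Theorem 5.1. $\square$

### 5.4. Generic targets and the multipliers

Let $\Xi^\tau$ solve (1.1) with $f=0$, $v=0$ and initial datum $Ku^\tau/\tau$. In the optimality system of [1], this is the term $\tau^{-1/2}h^\tau$.

**Corollary 5.3.** *Assume the hypotheses of Theorem 5.1.*

*(a) If $0<\varepsilon(\tau)=o(\mathcal R(\tau))$, the targets $y_d$ with $\|u^\tau-u\|=O(\varepsilon(\tau))$ form a meagre subset of $L^2(0,T;\mathbb L^2)$.*

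*(b) For all targets outside a meagre set, $\|\Xi^\tau\|_{L^2(0,T;\mathbb L^2)}\to\infty$ as $\tau\downarrow0$.*

*Proof.* The maps $\bar y\mapsto e^\tau$ are linear and bounded. So (a) follows from Theorem 5.1 and the Banach–Steinhaus theorem.

Suppose $\Xi^\tau$ is bounded along a sequence $\tau\to0$. A weak limit has the form $\Xi=\sum_kx_kE_{\lambda_k}\varphi_k$. Passing to the limit in (5.1) gives $(\tilde y,ZP_Yv)=(\Xi,Zv)$ for all $v$.

We have $\|E_{\lambda_k}\|\ge c/\lambda_k$ and $\|(Zv)_k\|\le|c_k|\|v\|/\lambda_k$. Splitting the spectrum at $L\ge1$ and using (4.4), we get, for every $\tau$,
$$\zeta\|e^\tau\|^2+\tau^{-1}\|Ke^\tau\|^2\le(\Xi,Ze^\tau)\le C\|\Xi\|\big(L\|Ke^\tau\|+L^{-\theta}\|e^\tau\|\big).$$
Optimizing in $L$ gives $\|e^\tau\|=O(\tau^{\theta/(2+2\theta)})$. By (a), this happens only for a meagre set of targets. $\square$

**Remark 5.4.** The proof of the last theorem of [1] asserts a uniform $L^2$ bound for $\tau^{-1/2}h^\tau$. Under our hypotheses, that bound fails for generic targets. The convergence $u^\tau\to u$ is unaffected.

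## 6. Concluding remarks

Under Assumption 2.1, we have found the exact order of the worst-case low-regret error for $2\alpha+\gamma\le2$, and for $2\alpha+\gamma>2$ subject to (1.3). The exponents depend only on $\alpha$ and $\gamma$. The horizon, the edges and the coefficients affect only the constants.

We prove no rate in the remaining region
$$2-2\alpha<\gamma\le\frac{2\alpha}{2\alpha+1},$$
which lies in $\{\alpha>1/\sqrt2,\ \gamma<2/3\}$. There, poles of the Mellin transforms (2.7) obstruct the proof of Proposition 2.6. We expect the third formula of (1.2) to remain valid. Purely Neumann controls, merely continuous $\beta^i$ and orders $\alpha\le1/2$ are also not covered.
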